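# A Short Proof of Linear Convergence for Compressed Differentially Private Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof that the compressed differentially private gradient tracking algorithm (CPGT) of Xie, Yi, Wang, Cao and Ren converges linearly. The original proof couples five error recursions and bounds the spectral radius of a $5\times5$ matrix. Here one gain estimate for compressed consensus, used twice, and one descent inequality reduce the theorem to a single scalar inequality. The theorem is recovered with its full parameter range and its rate. The argument also yields mean-square convergence and removes the condition number from the parameter restrictions.

## 1. Introduction

In networked learning and estimation, agents often have to minimize a sum of cost functions, each known to only one of them. Gradient tracking does this at a linear rate when the costs are smooth and strongly convex (Nedić et al., 2017; Qu and Li, 2018).

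The messages sent by such a method can disclose the local costs. Ding et al. (2022) masked both states and directions with decaying Laplace noise, and obtained differential privacy together with linear convergence to a perturbed minimizer. Maithripala et al. (2026) recently treated a variant with local updates.

Bandwidth is a second concern. Koloskova et al. (2019) showed that consensus can be reached by exchanging compressed differences, and Liao et al. (2021) and Zhao et al. (2022) brought this device to gradient tracking. Xie et al. (2023a) combined it with the noise of Ding et al. Their main theorem states that the resulting algorithm, CPGT, converges linearly under explicit parameter conditions.

These analyses of compressed gradient tracking follow five quantities at once: an optimality error, two consensus errors and two compression errors. Liao et al. (2021) and Xie et al. (2023a) control them through a $5\times5$ matrix and a positive test vector. Zhao et al. (2022) and Xie et al. (2023b) tune the weights of a five-term Lyapunov function.

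We avoid the coupled system by observing that the two halves of CPGT are the same consensus recursion with different inputs. Compression acts on this recursion like an enlargement of its input by a factor of at most $3/2$, so it can be dealt with before any cost function appears. The contributions are the following.

1. We prove linear convergence from one inequality of the form $Y\le\theta Y+O(1)$ with $\theta<1$ (Theorem 1). Theorem 1 of Xie et al. (2023a) is a special case (Corollary 1).
2. As a supplement, we give a direct proof of the separate privacy guarantee, whose published constant needs a correction (Theorem 2).

Several tools are borrowed. Exponentially weighted finite-horizon norms, the small-gain argument and the view of the average as inexact gradient descent come from the uncompressed analysis of Nedić et al. (2017). Truncated sums of squares were used for gradient tracking by Xu et al. (2015). The one-step inequality in Appendix B is Lemma 2 of Li et al. (2021). The limit point and the tracking identity are those of Ding et al. (2022) and Xie et al. (2023a). What we add is Lemma 1 and the resulting reduction.

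Section 2 fixes the setting, Section 3 contains the results, and Section 4 concludes. The whole convergence proof consists of Section 3.2 and Appendices A and B.

*Notations:* $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. We put $J=\mathbf 1\mathbf 1^T/n$. For $\mathbf z\in\mathbb R^{n\times d}$, the average is $\bar{\mathbf z}=J\mathbf z$ and the disagreement is $\tilde{\mathbf z}=\mathbf z-\bar{\mathbf z}$. Sequences are zero at negative times. We write $\mathbf z^-(k)=\mathbf z(k-1)$ and $\Delta\mathbf z=\mathbf z-\mathbf z^-$.

## 2. Preliminaries and Problem Formulation

### 2.1 Distributed Optimization

A group of $n\ge2$ agents seeks the minimizer of $\sum_{i=1}^nf_i$ over $\mathbb R^d$.

**Assumption 1.** Every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, with $0<\mu\le L$.

If $\mathbf x$ has rows $x_i^T$, then $\nabla\mathbf f(\mathbf x)$ denotes the matrix with rows $\nabla f_i(x_i)^T$.

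### 2.2 Basics of Graph Theory

**Assumption 2.** The weight matrix $W$ is doubly stochastic. Its positive entries are those on the diagonal and on the edges of a connected undirected graph.

It is standard that $\rho=\|W-J\|_2<1$. Let $\beta=\|I-W\|_2$, so that $\beta\ge1-\rho$. For a consensus stepsize $\gamma\in(0,1]$, define

$$A=\gamma(I-W),\qquad p=\gamma(1-\rho),\qquad r=\frac{\beta}{1-\rho}\ge1 .$$

Since $I-A=(1-\gamma)I+\gamma W$, we have

$$AJ=JA=0,\qquad \|A\|_2=rp,\qquad \|(I-A)\tilde{\mathbf z}\|\le(1-p)\|\tilde{\mathbf z}\|. \tag{1}$$

**Remark 1.** Xie et al. (2023a) introduce $\rho$ and $\beta$ as spectral radii, which equal the above norms when $W$ is symmetric. Their proof uses both as norms. For nonsymmetric $W$ this reading is necessary: Appendix D shows that the theorem fails with spectral radii. We do not assume symmetry.

### 2.3 Compression Method

**Assumption 3.** There is $\varphi\in[0,1)$ such that $\mathbb E\|C(x)-x\|^2\le\varphi\|x\|^2$ for all $x\in\mathbb R^d$.

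We write $s=\sqrt\varphi$. The compressor $C$ acts on matrices row by row, with fresh randomness at each step. The *compressed copy* of a sequence $\mathbf z$ is defined by

$$\mathbf z^c(k)=\mathbf z^c(k-1)+C\big(\mathbf z(k)-\mathbf z^c(k-1)\big),\qquad k\ge0. \tag{2}$$

### 2.4 Differential Privacy

Two families of costs are *$\delta$-adjacent at agent $i$* if they agree at all other agents and $\nabla f_i^{(1)}-\nabla f_i^{(2)}$ is a constant vector of norm at most $\delta$. This combines Definition 1 and Assumption 4 of Xie et al. (2023a). An algorithm is *$\epsilon$-differentially private for agent $i$* if switching between such families changes the probability of any set of message sequences by a factor of at most $e^\epsilon$.

## 3. Main Results

### 3.1 Algorithm Description

The noise matrices $\eta_x(k)$ and $\eta_y(k)$ have independent centered Laplace entries. In row $i$ their scales are $d_{x,i}q_i^k$ and $d_{y,i}q_i^k$, where $q_i\in(0,1)$. Let $\bar q=\max_iq_i$.

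Put $\mathbf x^a=\mathbf x+\eta_x$ and $\mathbf y^a=\mathbf y+\eta_y$, and let $\mathbf x^c,\mathbf y^c$ be the compressed copies of $\mathbf x^a,\mathbf y^a$. Starting from any $\mathbf x(0)$ and from $\mathbf y(0)=\nabla\mathbf f(\mathbf x(0))$, CPGT with stepsize $\alpha>0$ computes

$$\mathbf x(k+1)=\mathbf x^a(k)-A\mathbf x^c(k)-\alpha\mathbf y(k), \tag{3}$$

$$\mathbf y(k+1)=\mathbf y^a(k)-A\mathbf y^c(k)+\nabla\mathbf f(\mathbf x(k+1))-\nabla\mathbf f(\mathbf x(k)). \tag{4}$$

The limit will be $\mathbf x^\infty=\mathbf 1(x^\infty)^T$, where the random vector $x^\infty$ solves

$$J\nabla\mathbf f(\mathbf x^\infty)=-\sum_{t\ge0}\bar\eta_y(t). \tag{5}$$

The series converges almost surely and in mean square. Strong convexity gives a unique solution.

### 3.2 Convergence Analysis of CPGT

Fix a rate $h\in(0,1)$. For a horizon $K$ and a random sequence $\mathbf z$, set

$$|\mathbf z|_K=\Big(\sum_{k=0}^Kh^{-2k}\,\mathbb E\|\mathbf z(k)\|^2\Big)^{1/2}.$$

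This quantity obeys the triangle inequality, and $|\mathbf z^-|_K\le|\mathbf z|_K/h$. It is finite for the iterates of CPGT, which have finite second moments by induction.

The first lemma bounds the response of compressed consensus to an arbitrary input.

**Lemma 1.** *Let Assumptions 2 and 3 be satisfied, with $8s\gamma\beta(1+r)\le1-s$ and $1-h\le\min\{p/4,(1-s)/2\}$. If a square-integrable sequence satisfies*

$$\mathbf z(k)=\mathbf z(k-1)-A\mathbf z^c(k-1)+\mathbf u(k),\qquad k\ge0, \tag{6}$$

*then*

$$|\tilde{\mathbf z}|_K\le\frac{2h}{p}|\mathbf u|_K,\qquad |\Delta\mathbf z|_K\le2(1+r)|\mathbf u|_K .$$

*Proof.* Given in Appendix A.

The second lemma bounds the steps of inexact gradient descent by the gradient errors.

**Lemma 2.** *Let $F$ be a random function on a Euclidean space that is $\mu$-strongly convex and $L$-smooth, with minimum value $0$. Let $a(k+1)=a(k)-\alpha v(k)$. If $\alpha L\le3/4$ and $h^2\ge1-\alpha\mu$, then*

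$$|v|_K\le2\,|v-\nabla F(a)|_K+\sqrt{8\,\mathbb EF(a(0))/\alpha}.$$

*Proof.* Given in Appendix B.

**Theorem 1.** *Let Assumptions 1–3 be satisfied, and let*

$$0<\gamma\le1,\qquad 8s\gamma\beta(1+r)\le1-s,\qquad \theta:=\frac{4(r+2)\alpha L}{p}<1. \tag{7}$$

*For every $h\in(\bar q,1)$ with $h^2\ge1-\alpha\mu$ and $h\ge(1+s)/2$,*

$$\sum_{k\ge0}h^{-2k}\,\mathbb E\|\mathbf x(k)-\mathbf x^\infty\|^2<\infty .$$

*Proof.* Both lemmas apply, since $1-h\le\alpha\mu\le\alpha L<p/4\le1/4$. Let $Y=|\mathbf y|_K$, and let $O(1)$ denote a bound independent of $K$. The noises and the tail $\tau(k)=\sum_{t\ge k}\bar\eta_y(t)$ have root mean square $O(\bar q^{\,k})$. As $h>\bar q$, the norms $|\eta_x|_K$, $|\eta_y|_K$ and $|\tau|_K$ are $O(1)$.

*(a) The disagreement of $\mathbf y$.* By (3), $\mathbf x^a$ satisfies (6) with $\mathbf u(0)=\mathbf x^a(0)$ and $\mathbf u=-\alpha\mathbf y^-+\eta_x$ at later times. Thus $|\mathbf u|_K\le\alpha Y/h+O(1)$, and Lemma 1 gives

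$$|\tilde{\mathbf x}|_K\le\frac{2\alpha}{p}Y+O(1),\qquad |\Delta\mathbf x|_K\le\frac{2(1+r)\alpha}{h}Y+O(1). \tag{8}$$

Likewise, by (4), $\mathbf y^a$ satisfies (6) with an input of norm at most $L|\Delta\mathbf x|_K+O(1)$. Lemma 1 and (8) give

$$|\tilde{\mathbf y}|_K\le\frac{4(1+r)\alpha L}{p}Y+O(1). \tag{9}$$

*(b) The average of $\mathbf y$.* On the space of matrices $\mathbf a=\mathbf 1a^T$, with the Frobenius inner product, define

$$F(\mathbf a)=\sum_i\big[f_i(a)-f_i(x^\infty)-\nabla f_i(x^\infty)^T(a-x^\infty)\big].$$

This function is $\mu$-strongly convex and $L$-smooth, with minimum $0$ at $\mathbf x^\infty$. By (5), $\nabla F(\mathbf a)=J\nabla\mathbf f(\mathbf a)+\tau(0)$. In particular, $\mathbb EF(\bar{\mathbf x}(0))\le\mathbb E\|\nabla F(\bar{\mathbf x}(0))\|^2/(2\mu)<\infty$.

Multiplying (4) by $J$ and summing over time yields $\bar{\mathbf y}(k)=J\nabla\mathbf f(\mathbf x(k))+\tau(0)-\tau(k)$. Hence

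$$|\bar{\mathbf y}-\nabla F(\bar{\mathbf x})|_K\le L|\tilde{\mathbf x}|_K+O(1). \tag{10}$$

Multiplying (3) by $J$ yields $\bar{\mathbf x}(k+1)=\bar{\mathbf x}(k)-\alpha v(k)$ with $v=\bar{\mathbf y}-\bar\eta_x/\alpha$. Lemma 2, (10) and (8) now give

$$|\bar{\mathbf y}|_K\le\frac{4\alpha L}{p}Y+O(1). \tag{11}$$

*(c) Conclusion.* Adding (9) and (11) gives

$$Y\le\theta Y+O(1).$$

Since $Y$ is finite and $\theta<1$, we get $Y=O(1)$. Then $|\tilde{\mathbf x}|_K=O(1)$ by (8), and $|\nabla F(\bar{\mathbf x})|_K=O(1)$ by (10). By strong convexity,

$$|\mathbf x-\mathbf x^\infty|_K\le|\tilde{\mathbf x}|_K+\mu^{-1}|\nabla F(\bar{\mathbf x})|_K=O(1).$$

Let $K\to\infty$. ∎

It remains to compare (7) with the original conditions.

**Corollary 1** (Theorem 1 of Xie et al., 2023a). *Let Assumptions 1–3 be satisfied and let $m\in(0,1)$. Put $\kappa=(1-s)/\beta$ and*

$$s_1=4\beta^2m\mu+(1-\rho)^2m\mu+(6m\mu+2L)\beta(1-\rho),$$

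$$s_2=(6m\mu+2m^2\mu+4L)(1-\rho)+2m\mu\beta(2+m).$$

*Assume that*

$$\gamma\le\min\Big\{\frac{\kappa(1-\rho)^2m\mu}{4s\,s_1},\frac{\kappa L}{m\mu},1\Big\},\qquad \alpha\le\min\Big\{\frac{m\mu(1-\rho)^2}{s_2},\frac{\beta(1-\bar q)}2\Big\}\frac\gamma L, \tag{12}$$

*where the first bound is void if $s=0$. Then $\mathbb E\|\mathbf x(k)-\mathbf x^\infty\|=O\big((1-\tfrac m2\alpha\mu)^k\big)$.*

*Proof.* We have $s_1\ge6r\,m\mu(1-\rho)^2$ and, because $L\ge m\mu$, also $s_2\ge(4r+10)m\mu(1-\rho)$. The first entries of the two minima therefore give $24s\gamma\beta r\le1-s$ and $(4r+10)\alpha L\le p$. As $r\ge1$, (7) follows.

Take $h=1-m\alpha\mu/2$, so that $h^2\ge1-\alpha\mu$. The second entries give

$$1-h\le\frac{m\mu\gamma\beta(1-\bar q)}{4L}\le\frac{(1-s)(1-\bar q)}4 .$$

Thus $h>\bar q$ and $h\ge(1+s)/2$. Apply Theorem 1 and Jensen's inequality. ∎

**Remark 2.** Theorem 1 gives the rate $h^k$ in root mean square. It also gives that rate almost surely, since a nonnegative series with finite expectation converges almost surely.

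For fixed $W$ and $\varphi>0$, (12) forces $\alpha L=O((\mu/L)^2)$, whereas (7) does not involve $\mu$. Stepsizes of order $1/L$ were already obtained by Zhao et al. (2022) without privacy noise, and by Xie et al. (2023b) for convergence to a neighborhood of the optimum.

### 3.3 Differential Privacy

The privacy guarantee is independent of the convergence analysis.

**Theorem 2.** *Let Assumption 1 be satisfied and let $q_i^2>\alpha L(1+q_i)$. Then CPGT is $\epsilon_i$-differentially private for agent $i$, with*

$$\epsilon_i=\sqrt d\,\Big(\frac{\alpha}{q_id_{x,i}}+\frac1{d_{y,i}}\Big)\frac{q_i^2\delta}{q_i^2-\alpha L(1+q_i)} .$$

*No smaller constant is valid for all admissible costs and compressors.*

*Proof.* Given in Appendix C.

**Remark 3.** Theorem 2 of Xie et al. (2023a) has the same range of $q_i$, but omits the factor $\sqrt d$ and the factor $1/q_i$ in the first summand. The last assertion shows that both are needed.

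## 4. Conclusion

Linear convergence of CPGT follows from a gain bound for compressed consensus and a gain bound for inexact gradient descent. Compression enters only the first of these, and the privacy noise contributes only additive constants. No comparison matrix, test vector or Lyapunov weights are required.

## Appendix A. The Proof of Lemma 1

Let $\mathbf e=\mathbf z^c-\mathbf z$ and $\mathbf w=\mathbf u-A\mathbf e^-$. Then (6) reads $\mathbf z=(I-A)\mathbf z^-+\mathbf w$, which is uncompressed consensus with input $\mathbf w$.

By (1), $|\tilde{\mathbf z}|_K\le\frac{1-p}h|\tilde{\mathbf z}|_K+|\mathbf w|_K$ and $\Delta\mathbf z=\mathbf w-A\tilde{\mathbf z}^-$. Since $h-1+p\ge3p/4$, it follows that

$$|\tilde{\mathbf z}|_K\le\frac{4h}{3p}|\mathbf w|_K,\qquad |\Delta\mathbf z|_K\le|\mathbf w|_K+\frac{rp}{h}|\tilde{\mathbf z}|_K\le\frac43(1+r)|\mathbf w|_K. \tag{13}$$

The argument of $C$ in (2) is $\Delta\mathbf z-\mathbf e^-$, and $\mathbf e$ is the error made in compressing it. Assumption 3, applied conditionally on that argument, gives

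$$h|\mathbf e^-|_K\le|\mathbf e|_K\le s|\Delta\mathbf z|_K+s|\mathbf e^-|_K .$$

Using $h-s\ge(1-s)/2$, (13) and the hypothesis on $\gamma$, we obtain

$$|\mathbf w-\mathbf u|_K\le\gamma\beta|\mathbf e^-|_K\le\frac{2s\gamma\beta}{1-s}\cdot\frac43(1+r)|\mathbf w|_K\le\frac13|\mathbf w|_K .$$

Hence $|\mathbf w|_K\le\frac32|\mathbf u|_K$. Substitute this into (13). ∎

## Appendix B. The Proof of Lemma 2

Write $F_k=F(a(k))$, $g=\nabla F(a(k))$ and $v=v(k)$. Smoothness gives

$$F_{k+1}\le F_k-\alpha\langle g,v\rangle+\frac{\alpha^2L}2\|v\|^2=F_k-\frac\alpha2\|g\|^2-\frac\alpha2(1-\alpha L)\|v\|^2+\frac\alpha2\|v-g\|^2 .$$

Strong convexity gives $\|g\|^2\ge2\mu F_k$. Therefore

$$\frac\alpha8\|v\|^2\le h^2F_k-F_{k+1}+\frac\alpha2\|v-g\|^2 .$$

This holds for every outcome, so $F$ may depend on future noise. Multiply by $h^{-2k}$ and sum over $0\le k\le K$. The values of $F$ telescope to at most $F_0$. Taking expectations, the sequence $v$ satisfies

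$$|v|_K^2\le4|v-\nabla F(a)|_K^2+8\,\mathbb EF_0/\alpha ,$$

and the claim follows on taking square roots. ∎

## Appendix C. The Proof of Theorem 2

We match observations, as in Ding et al. (2022). The messages are computed from $(\mathbf x^a,\mathbf y^a)$ and independent randomness, so it suffices to prove privacy for $(\mathbf x^a,\mathbf y^a)$ with that randomness fixed.

Fix the values of $(\mathbf x^a,\mathbf y^a)$ up to time $K$. They determine the states under each of the two cost families, and these states differ only at agent $i$. Call the differences $\xi(k)$ for $x_i$ and $\zeta(k)$ for $y_i$. Then $\xi(0)=0$ and $\|\zeta(0)\|\le\delta$. The constant gradient offset cancels in (4), so

$$\xi(k+1)=-\alpha\zeta(k),\qquad \|\zeta(k+1)\|\le L\|\xi(k+1)\|+L\|\xi(k)\| .$$

Thus $S=\sum_{k\le K}q_i^{-k}\|\zeta(k)\|$ satisfies $S\le\delta+\alpha L(q_i^{-1}+q_i^{-2})S$. The density of the observation is a product of Laplace densities centered at the states. Its log-likelihood ratio is therefore at most

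$$\sum_{k\le K}q_i^{-k}\Big(\frac{\|\xi(k)\|_1}{d_{x,i}}+\frac{\|\zeta(k)\|_1}{d_{y,i}}\Big)\le\sqrt d\,\Big(\frac{\alpha}{q_id_{x,i}}+\frac1{d_{y,i}}\Big)S\le\epsilon_i. \tag{14}$$

The monotone class theorem extends the resulting probability bound to the infinite horizon.

For sharpness, let $C$ be the identity, $f_i^{(2)}(x)=\frac L2\|x\|^2$ and $f_i^{(1)}(x)=f_i^{(2)}(x)+\delta\mathbf 1^Tx/\sqrt d$. The messages then reveal $(\mathbf x^a,\mathbf y^a)$. The differences $\xi(k),\zeta(k)$ are deterministic multiples of $\mathbf 1$ with alternating signs, so the bound on $\|\zeta(k+1)\|$ is an equality. Hence the left side of (14) tends to $\epsilon_i$ as $K\to\infty$.

For each $K$, that left side equals the log-likelihood ratio whenever the noise coordinates under the first family have the signs of the corresponding differences. This event has positive probability. ∎

## Appendix D. The Example for Remark 1

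Take $d=1$, no compression, $\gamma=1$, $\alpha=1/50$ and $\lambda=1-2\alpha$. Index the agents by $\omega\in\{\pm1\}^\ell$, and set

$$(Wv)(\omega)=\frac\lambda2\sum_{\sigma=\pm1}v(\sigma,\omega_1,\dots,\omega_{\ell-1})+(1-\lambda)(Jv)(\omega).$$

This matrix is positive and doubly stochastic, and $W-J$ is nilpotent. The spectral radii of $W-J$ and $W-I$ are thus $0$ and $1$. With these in place of $\rho$ and $\beta$, (12) holds for $m=\bar q=1/2$, $\mu=3/4$ and $L=3/2$.

Define $a_{\ell+1}=0$, $a_\ell=1$ and $a_j=-2a_{j+1}-\lambda a_{j+2}$. Then $|a_1|=(1.2^\ell-0.8^\ell)/0.4\to\infty$. Put

$$u=\sum_{j<\ell}a_j\omega_j,\qquad D=1+\frac{\omega_1\omega_\ell}{a_1},\qquad v=Du,\qquad H=\frac{1-\lambda/D}{2\alpha}.$$

For large $\ell$ we have $H(\omega)\in[\mu,L]$ for all $\omega$, and $v\ne0$. The matrix $W$ maps $\omega_j$ to $\lambda\omega_{j-1}$ for $j\ge2$, and annihilates every squarefree monomial containing $\omega_1$. Hence $(2W+W^2)v=-\lambda u$, that is, $(I+W)^2v=2\alpha Hv$.

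Let $\mathbf x(0)=v$ and $f_\omega(x)=\frac12H(\omega)x^2+c_\omega x$, with $c$ chosen so that $\mathbf y(0)=(I+W)v/\alpha$. By (3) and (4), the expectation of $(\mathbf x,\mathbf y)$ changes sign at every step. So $\mathbb E\mathbf x(k)=(-1)^kv$, and $\mathbf x(k)$ does not converge in mean.
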